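\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rev}[1]{\widetilde{#1}}

\begin{document}

\title{A Short Proof of Unique Recovery of Sparse 1-D Signals from their
Fourier Magnitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A one-dimensional signal is usually not determined by its autocorrelation.
Jaganathan, Oymak and Hassibi showed that a sparse signal can nevertheless be
recovered almost surely, precisely when its support is not an arithmetic
progression. We give a short, self-contained proof for real and complex
signals. Rescaling the variable of the $z$-transform shows that, almost surely,
no cancellation occurs in any competing signal. The inequality
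$|A+B|\geq |A|+|B|-1$ then forces every competitor to have more non-zero
entries than the original. We also prove uniqueness among signals of arbitrary
sparsity with non-uniform support on the same grid, and show by an example that
this second statement is false without the grid condition.
\end{abstract}

\section{Introduction}

Phase retrieval asks for a signal given only the magnitude of its Fourier
transform, which carries the same information as its autocorrelation. The
question is central to crystallography and optics \cite{millane}, and its
mathematical side is surveyed in \cite{survey}. In one dimension there are
typically many solutions, since any factor of the $z$-transform can be reversed
without changing the data \cite{beinert}. Prior information is needed to choose
among them.

Sparsity is one such prior. Jaganathan, Oymak and Hassibi
\cite[Theorem 3.1]{joh12} stated that recovery is almost surely unique if and
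only if the support is non-uniform, i.e., not an arithmetic progression. Their
argument adapts the dimension counting used for multidimensional signals in
\cite{hayes,fannjiang}. Their journal paper \cite[Theorem II.1]{joh17} gives
the precise formulation: almost every signal with non-uniform support is the
unique sparsest signal with its autocorrelation. The proof there writes the
zero entries of a signal and of a competitor as bilinear equations, and counts
solutions through the rank of the system, with separate cases according to the
sparsity. These are the only earlier proofs we know of. Ranieri et al.\
\cite{ranieri} obtain uniqueness by another route, under the stronger
assumption that no difference in the support is repeated.

In this work, we avoid these systems of equations altogether. We replace $X(z)$
by $X(\lambda z)$, which leaves the support unchanged. The terms that make up
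any one entry of a competitor then carry different powers of $\lambda$, so they
cancel for only finitely many $\lambda$. The support of a competitor is
therefore a sumset, and the theorem reduces to the single line (\ref{chain})
below. We have not found this observation (Lemma \ref{nocancel}) in earlier
work. The other tools are standard, and are credited and proved where they
appear.

The discussion in \cite{joh12} also asserts uniqueness among all signals with
non-uniform support, however many non-zero entries they have. Taken literally,
this is false for the support $\{0,6,18\}$. With one more lemma, we prove it
whenever the gaps in the support have no common divisor, and for every support
when competitors lie on the same grid as the signal.

Section 2 fixes notation and recalls two elementary facts. Section 3 proves the
theorem, and Section 4 gives the counterexample. The Appendix proves the extra
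lemma, which is not needed for recovery as the sparsest solution.

\section{Theory}

Let $\K$ be $\R$ or $\C$. We shift every non-zero finite signal over $\K$ so
that its first non-zero entry is at position $0$, and identify it with the
polynomial $X(z)=\sum_i x_iz^i$. Its \emph{support} is $I_X=\{i:x_i\neq0\}$ and
its \emph{sparsity} is $|I_X|$. A support is \emph{uniform} if it is an
arithmetic progression. The reversal of $X$ is
\[
\rev{X}(z)=\sum_i\overline{x_i}\,z^{\deg X-i}.
\]
Reversal is an involution, preserves degrees and respects products. All
factorizations below are in $\K[z]$.

The autocorrelation is $a_j=\sum_i x_{i+j}\overline{x_i}$, with the signal
padded by zeros, as in \cite{joh17} and in the spectral factorization argument
of \cite{joh12}. Its entries are the coefficients of $X\rev{X}$, and its last
non-zero lag is $\deg X$. Hence $X$ and $Y$ have the same autocorrelation
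exactly when
\begin{equation}\label{same}
X\rev{X}=Y\rev{Y}.
\end{equation}
The solutions $Y=cX$ and $Y=c\rev{X}$ with $|c|=1$ are trivial, and uniqueness
is always understood up to these. Any other solution is called a
\emph{competitor} of $X$.

The first lemma is the usual description of competitors \cite{joh12,beinert}.

\begin{lem}\label{factor}
If $Y$ is a competitor of $X$, then $X=GH$ and $Y=cG\rev{H}$, where $|c|=1$ and
$|I_G|,|I_H|\geq2$.
\end{lem}

\begin{proof}
Write $X=GH$ and $Y=GU$ with $H$ and $U$ coprime. By (\ref{same}),
$H\rev{H}=U\rev{U}$. So $U$ divides $\rev{H}$ and has the same degree, which
gives $U=c\rev{H}$ and then $|c|=1$. If $G$ or $H$ were constant, $Y$ would be
a trivial solution. Both have non-zero constant terms, so both have at least
two terms.
\end{proof}

The second is a textbook fact about the sumset $A+B=\{a+b:a\in A,\ b\in B\}$
\cite[Chapter 1]{nathanson}.

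\begin{lem}\label{sumset}
If $A,B\subset\Z$ are finite and $|A|,|B|\geq2$, then $|A+B|\geq|A|+|B|-1$.
Equality forces $A$ and $B$ to be arithmetic progressions with the same step.
\end{lem}

\begin{proof}
List the elements as $a_1<\dots<a_p$ and $b_1<\dots<b_q$. Walk from
$(i,j)=(1,1)$ to $(p,q)$, raising one index by one at each step. The sums
$a_i+b_j$ on the way are $p+q-1$ increasing elements of $A+B$. In case of
equality, every walk lists all of $A+B$ in order, so $a_i+b_j$ depends only on
$i+j$. Thus $a_{i+1}-a_i=b_{j+1}-b_j$ for all $i<p$ and $j<q$.
\end{proof}

\section{Unique Recovery}

Fix a set $I$ of $k\geq3$ integers with smallest element $0$ and largest
element $N$, and let $d=\gcd I$. (Signals with $k\leq2$ are trivially the
unique sparsest solutions, as noted in \cite{joh17}.) The phrase ``almost every
$X$'' refers to signals with support $I$ and to Lebesgue measure on their
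coefficient space $\K^I$. A given length allows only finitely many supports, so
nothing is lost by fixing one.

We begin with the easy part of the dimension count of
\cite{hayes,fannjiang,joh12}.

\begin{lem}\label{count}
For almost every $X$, every factorization $X=GH$ satisfies
$|I_G|+|I_H|-1\geq k$.
\end{lem}

\begin{proof}
Normalize $H(0)=1$. For each of the finitely many choices of $I_G$ and $I_H$,
the $k$ coefficients of $X$ are polynomial functions of the remaining
$|I_G|+|I_H|-1$ coefficients of $G$ and $H$. A polynomial map $\K^\ell\to\K^k$
with $\ell<k$ has an image of measure zero.
\end{proof}

The next lemma is the main step. The product $GH$ may involve a great deal of
cancellation, but none of it survives when one factor is reversed.

\begin{lem}\label{nocancel}
For almost every $X$, every factorization $X=GH$ satisfies
$I_{G\rev{H}}=I_G+I_{\rev{H}}$.
\end{lem}

\begin{proof}
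Let $E$ be the set of signals with support $I$ for which the claim fails. It is
measurable: the offending pairs $(G,H)$ are described by finitely many real
polynomial equations and inequations, so they form a $\sigma$-compact set, and
$E$ is its image under multiplication.

Fix any $X$ with support $I$, and put $X_\lambda(z)=X(\lambda z)$ for
$\lambda>0$. Up to scalars, $X$ has finitely many factorizations $GH$, and the
factorizations of $X_\lambda$ are the corresponding $G_\lambda H_\lambda$. The
coefficient of $z^{j+\deg H}$ in $G_\lambda\rev{H_\lambda}$ is
\begin{equation}\label{key}
\sum_{\substack{a\in I_G,\ b\in I_H\\ a-b=j}}
g_a\overline{h_b}\,\lambda^{a+b}.
\end{equation}
This sum is non-empty exactly when $j+\deg H\in I_G+I_{\rev{H}}$. Since $a-b$
is fixed, \emph{the exponents $a+b$ are all different}. A non-empty sum is
therefore a non-zero polynomial in $\lambda$, and so $X_\lambda\in E$ for only
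finitely many $\lambda$.

The map $X\mapsto X_\lambda$ is linear, with real Jacobian $J(\lambda)>0$. By
Fubini's theorem,
\[
0=\int_{\K^I}\int_1^2\mathbf{1}_E(X_\lambda)\,d\lambda\,dX
=\operatorname{vol}(E)\int_1^2\frac{d\lambda}{J(\lambda)},
\]
so $E$ has measure zero.
\end{proof}

The last lemma is used only for part (iii) of the theorem, and is proved in the
Appendix.

\begin{lem}\label{dense}
If $d=1$, then for almost every $X$, every factor of $X$ of degree $m<N$ has
support $\{0,1,\dots,m\}$.
\end{lem}

\begin{thm}[Main Theorem]\label{main}
Almost every signal with support $I$ is the unique sparsest signal with its
autocorrelation if and only if $I$ is non-uniform. More precisely:
\begin{enumerate}[(i)]
\item If $I$ is non-uniform, then for almost every $X$, every competitor has
sparsity greater than $k$.
\item If $I$ is uniform, then almost every $X$ has a competitor with support
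$I$, unless $\K=\R$ and $k=3$. In that case a set of $X$ of positive measure
has such a competitor.
\item For almost every $X$, every competitor supported in $d\Z$ has the uniform
support $\{0,d,2d,\dots,N\}$. So if $I$ is non-uniform, $X$ is unique among all
signals with non-uniform support in $d\Z$. For $d=1$, these are all signals
with non-uniform support.
\end{enumerate}
\end{thm}

\begin{proof}
Discard the null sets of Lemmas \ref{count} and \ref{nocancel}. Let $Y$ be a
competitor of $X$, and write $X=GH$ and $Y=cG\rev{H}$ as in Lemma \ref{factor}.
Lemmas \ref{nocancel}, \ref{sumset} and \ref{count}, in this order, give
\begin{equation}\label{chain}
|I_Y|\;=\;|I_G+I_{\rev{H}}|\;\geq\;|I_G|+|I_H|-1\;\geq\;k.
\end{equation}

\emph{Part (i).} If $|I_Y|\leq k$, then equality holds throughout
(\ref{chain}). By Lemma \ref{sumset}, $I_G$ and $I_{\rev{H}}$, and hence also
$I_H$, are progressions with the same step. Then $I_G+I_H$ is a progression
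with $|I_G|+|I_H|-1=k$ elements. It contains $I$ because $X=GH$, so it equals
$I$. This contradicts the assumption that $I$ is non-uniform.

\medskip
For the remaining parts, we take $z^d$ as the variable and so assume $d=1$.

\medskip
\emph{Part (ii).} Here $I=\{0,\dots,N\}$ and $N=k-1$. Almost every $X$ is
coprime to $\rev{X}$, because their resultant is a polynomial in the real
coordinates of $\K^I$ which does not vanish at $z^N-2$. Moreover, $X=GH$ with
non-constant factors whenever $\K=\C$ or $N\geq3$, and for real quadratics on
the open set of positive discriminant. The signal $Y=G\rev{H}$ satisfies
(\ref{same}). It is a competitor, since $Y=cX$ would give $\rev{H}=cH$ and
$Y=c\rev{X}$ would give $G=c\rev{G}$, and either yields a common factor of $X$
and $\rev{X}$. As $\deg Y=k-1$, (\ref{chain}) shows that $I_Y=I$.

\medskip
\emph{Part (iii).} Discard also the null set of Lemma \ref{dense}. The factors
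$G$ and $H$ have degree less than $N$, so neither support has a gap. Hence
$I_Y=I_G+I_{\rev{H}}=\{0,\dots,N\}$.
\end{proof}

\section{Limits of Unique Recovery}

Some restriction on competitors is unavoidable: the construction in part (ii)
gives a competitor to almost every signal with $N\geq3$, whatever its support.
We now show that non-uniformity alone is not always a sufficient restriction,
so the grid condition in part (iii) cannot be removed.

Let $\K=\R$ and $I=\{0,6,18\}$. The cubics $x_0+x_6w+x_{18}w^3$ with two
distinct real roots greater than $1$ form a non-empty open subset of $\R^I$.
Call these roots $a^3$ and $b^2$, with $a,b>1$. The three roots sum to zero, so
\[
X(z)=x_{18}(z^6-a^3)(z^6-b^2)(z^6+a^3+b^2).
\]
Reversing the factor $H=(z^2-a)(z^3-b)$ gives a signal with the same
autocorrelation,
\begin{align*}
Y(z)&=x_{18}(z^4+az^2+a^2)(1-az^2)(z^3+b)(1-bz^3)(z^6+a^3+b^2)\\
&=x_{18}(a^3+b^2)\left[a^2b+ab(1-a^2)z^2+a^2(1-b^2)z^3+\cdots\right].
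\end{align*}
The support of $Y$ begins $0,2,3$, so $Y$ is a competitor with non-uniform
support. Thus the autocorrelation is not almost surely one-to-one on the whole
class of signals with non-uniform support, contrary to the literal wording of
\cite[Section 3]{joh12}. We do not classify the supports with $d>1$ for which
this happens. The formulation in \cite{joh17} is unaffected: it is part (i),
which holds for every $d$ and allows competitors on any grid.

\section{Appendix}

\subsection{Proof of Lemma \ref{dense}}

We vary one middle coefficient and follow the roots. Steps 1 and 2 show that
the roots can be permuted arbitrarily. This is known (see
\cite[Corollary 1.4]{esterov}), and we prove it by the classical argument for
Morse polynomials \cite[Section 4.4]{serre}.

Choose $s\in I$ with $0<s<N$, and write
\[
X(z)=z^s\bigl(R(z)-t\bigr),\qquad t=-x_s,\qquad
R(z)=\sum_{i\in I\setminus\{s\}}x_iz^{i-s}.
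\]

\emph{Step 1: for almost every $R$, the critical points in $\C\setminus\{0\}$
are simple and have distinct values.} They are the zeros of
$\sum_i(i-s)x_iz^i$. When the other coefficients are fixed, these zeros are
simple for all but finitely many $x_0$. Where they are simple, each critical
point $u$ is locally an analytic function of the coefficients, and $R'(u)=0$
gives
\[
\frac{\partial}{\partial x_i}\bigl[R(u)\bigr]=u^{i-s}.
\]
The exponents $i-s$ have greatest common divisor $1$, so distinct critical
points $u,v$ give distinct gradients. Hence $R(u)-R(v)$ is a non-constant
analytic function, and vanishes only on a null set.

\medskip
\emph{Step 2: for such an $R$, loops in $t$ realize every permutation of the
roots of $X$.} Let $V$ be the finite set of critical values. For every
$t\in\C$, the polynomial $X$ has degree $N$ and a non-zero constant term, so
its roots form an $N$-sheeted covering of $\C\setminus V$. The covering space
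is the $z$-plane with finitely many points removed. It is connected, so loops
permute the roots transitively. The loops around single points of $V$ generate
the fundamental group, and by Step 1 each of them exchanges just two roots. A
transitive group generated by transpositions is the full symmetric group.

\medskip
\emph{Step 3: no coefficient of a proper factor vanishes identically in $t$.}
On a disc in $\C\setminus V$, label the roots analytically as
$r_1(t),\dots,r_N(t)$. For $S\subsetneq\{1,\dots,N\}$ and $0\leq j\leq|S|$, let
$e_j(S)$ be the $j$th elementary symmetric function of the $r_i$ with $i\in S$.
Up to sign, these are the coefficients of $\prod_{i\in S}(z-r_i)$.

We show $e_j(S)\not\equiv0$ by induction on $j$, starting from $e_0=1$. Suppose
$e_j(S)\equiv0$ with $j\geq1$, and pick $p\in S$ and $q\notin S$. Continue this
identity along a loop that exchanges $r_p$ and $r_q$ and fixes the other roots.
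Subtracting the new identity from the old one gives
\[
(r_p-r_q)\,e_{j-1}(S\setminus\{p\})\equiv0,
\]
which contradicts the induction hypothesis.

\medskip
Countably many discs cover $\C\setminus V$. So for almost every $R$, there are
only countably many $t$ for which a factor of degree $m<N$ has a zero among its
$m+1$ coefficients. The set of such $X$ is measurable, as in Lemma
\ref{nocancel}, and Fubini's theorem shows that it has measure zero. \qed

\end{document}
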